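\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=2.84truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\LL{\mathcal{L}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title[A P\'olya inequality for the heat content]{A P\'olya inequality for the heat content of planar sets with prescribed topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that P\'olya's inequality between torsional rigidity, perimeter and measure is the time integral of an inequality which holds at each time. If $\O$ is a bounded Lipschitz planar set with at most one hole, its Dirichlet heat content per unit measure exceeds, for all $t>0$, that of the strip of half-width $|\O|/P(\O)$. The same is true for bounded convex sets in every dimension $n\ge2$. With at most $k\ge2$ holes the strip is replaced by an annulus with mixed boundary conditions, and the resulting bound is asymptotically sharp as $k\to\infty$. At each value of the rescaled time, the strip bound is optimal and fails for some set with two holes. It does not extend to Riesz means of any order, even for convex polygons.
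\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

This paper is concerned with lower bounds, in terms of measure, perimeter and number of holes, for the heat content $Q_\O(t)$ of a planar set $\O$. This is the amount of heat left at time $t$ when the initial temperature is $1$ and the boundary is kept at temperature $0$. Its integral in time is the torsional rigidity $T(\O)$, and its exponential rate of decay is the first Dirichlet eigenvalue $\lambda_1(\O)$.

For these two quantities the method of interior parallels of Makai \cite{Ma} and P\'olya \cite{Po} gives the sharp inequalities
\be\label{eq.polya}
T(\O)\ge\frac{|\O|^3}{3P^2(\O)},\qquad\lambda_1(\O)\le\frac{\pi^2P^2(\O)}{4|\O|^2}
\ee
on Lipschitz sets with at most one hole. The method was refined by Payne and Weinberger \cite{PW} and by Hersch \cite{He}; see \cite{DG} for convex sets in higher dimension and \cite{ABG} for recent work on doubly connected sets. Briani, Buttazzo and Prinari \cite{BBP} studied the first inequality in the classes $\A_k$ of sets with at most $k$ holes. They obtained the optimal constant for $k=0,1$ and an explicit one for every $k$.

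We ask how far these bounds can be strengthened. Our main result is that the comparison with a strip which underlies \eqref{eq.polya} holds for the heat content \emph{at every time}: for Lipschitz sets with at most one hole,
\be\label{eq.main}
Q_\O(t)>\frac{8|\O|}{\pi^2}\sum_{j=1,3,5,\dots}\frac1{j^2}\exp\Big(-\frac{\pi^2j^2P^2(\O)}{4|\O|^2}\,t\Big)\qquad\text{for all }t>0.
\ee
Integrating in $t$, or letting $t\to\infty$, one recovers the two inequalities \eqref{eq.polya}. We prove a corresponding bound in each class $\A_k$, and we construct examples which mark the limits of these results.

To our knowledge \eqref{eq.main} is new even for convex sets. The closest earlier results on the heat content are the small time estimates of van den Berg and Davies \cite{BD} and of van den Berg and Le Gall \cite{BL}, and the bound $Q_\O(t)\ge|\O|-2P(\O)\sqrt{t/\pi}$ for convex sets (see Savo \cite{Sa}), which gives no information for large $t$. Takeda's inequality \cite{Ta} controls the loss of heat by the measure of a neighbourhood of the boundary, but not with the sharp constant.

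Test functions depending on the distance from $\partial\O$ only compare the Laplace transforms of the two sides of \eqref{eq.main}, and this does not order the functions themselves. We proceed instead as follows:
\begin{itemize}
\item[-] finite speed of propagation for a wave equation turns the measure of each interior parallel set into an inequality for a spectral measure;
\item[-] a one-dimensional identity expresses the difference of the two Laplace transforms through the deficits in these inequalities;
\item[-] every term in the identity is completely monotone, so the Laplace transform can be inverted without losing the sign.
\end{itemize}
The use of waves to estimate functions of the Laplacian is due to Cheeger, Gromov and Taylor \cite{CGT}, and their use to measure neighbourhoods of the boundary is familiar from the boundary control method, see \cite{Ok}. The identity of the second step was suggested by the extremal minorants of the Gaussian of Carneiro, Littmann and Vaaler \cite{CLV,CL}. Our proofs do not depend on these works.

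Section \ref{spre} fixes the notation and lists the results. Section \ref{swave} contains the first step above, and Section \ref{scomp} the other two, which lead to a general comparison principle (Theorem \ref{theo.comp}). In Section \ref{sopt} we apply it to the classes $\A_k$ (Theorem \ref{theo.main}) and discuss optimality (Theorems \ref{theo.two}, \ref{theo.large} and \ref{theo.riesz}). Some open questions are collected in Section \ref{sconc}.

\section{Preliminaries}\label{spre}

Let $\O\subset\R^n$, $n\ge2$, be a nonempty bounded open set, with measure $|\O|$ and perimeter $P(\O)$. Let $(e_j)$ be an orthonormal basis of $L^2(\O)$ made of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j$. We set
$$c_j:=\int_\O e_j\,dx,\qquad\sigma_\O:=\sum_jc_j^2\,\delta_{\lambda_j},\qquad u_\O(t,\cdot):=\sum_jc_je^{-t\lambda_j}e_j.$$
The \emph{heat content} is
$$Q_\O(t):=\int_\O u_\O(t,x)\,dx=\int e^{-t\lambda}\,d\sigma_\O(\lambda).$$
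We shall use these standard facts:
\begin{itemize}
\item[-] $\sigma_\O$ has total mass $|\O|$, and it has an atom at $\lambda_1(\O)$ because there is a nonnegative first eigenfunction;
\item[-] if $v_\O\in H^1_0(\O)$ solves $-\Delta v_\O=1$, then
$$T(\O):=\int_\O v_\O\,dx=\int\lambda^{-1}d\sigma_\O=\int_0^\infty Q_\O(t)\,dt;$$
\item[-] $u_\O(t,x)$ is the probability that Brownian motion with generator $\Delta$, started at $x$, stays in $\O$ up to time $t$.
\end{itemize}

A smooth function $\Phi$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^m\Phi^{(m)}\ge0$ for all $m\ge0$. Sums and products of such functions are completely monotone. By Bernstein's theorem they are exactly the Laplace transforms of positive measures on $[0,\infty)$, and the transform determines the measure (see \cite[Chapter XIII]{Fe}).

As in \cite{BBP}, $\A_k$ is the class of nonempty bounded open subsets of $\R^2$ whose complement has at most $k$ bounded connected components, and
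$$F_q(\O):=\frac{P(\O)T^q(\O)}{|\O|^{2q+1/2}},\qquad m_{q,k}:=\inf\big\{F_q(\O)\ :\ \O\in\A_k,\ \O\text{ Lipschitz}\big\}.$$
For $0<q\le1/2$ and $k\ge1$, Corollary 5.3 of \cite{BBP} gives
\be\label{eq.old}
m_{1/2,0}=m_{1/2,1}=3^{-1/2},\qquad m_{q,k}\ge\frac{(8\pi)^{1/2-q}}{\sqrt3\,k},\qquad\lim_{k\to\infty}m_{q,k}=0.
\ee
For $\tau>0$ we introduce the scale invariant quantities
$$H_\tau(\O):=\frac1{|\O|}Q_\O\Big(\frac{\tau|\O|^2}{P^2(\O)}\Big),\qquad h_{\tau,k}:=\inf\big\{H_\tau(\O)\ :\ \O\in\A_k,\ \O\text{ Lipschitz}\big\},$$
so that $F_{1/2}^2(\O)=\int_0^\infty H_\tau(\O)\,d\tau$. The heat content per unit length of the interval $(-1,1)$ is
$$\Theta(\tau):=\frac8{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}e^{-\pi^2j^2\tau/4}.$$
In this notation our results are the following.
\begin{itemize}
\item[-] For every $\tau>0$ we have
$$h_{\tau,0}=h_{\tau,1}=\Theta(\tau)>h_{\tau,2},$$
and the first two infima are not attained. The inequality $H_\tau>\Theta(\tau)$ also holds for bounded convex sets of $\R^n$, $n\ge2$.
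\item[-] If $k\ge2$ and $\O\in\A_k$ is Lipschitz, then for all $t>0$ the heat content of $\O$ exceeds that of $k-1$ equal annuli, cooled on the inner circle and insulated on the outer one, with total area $|\O|$ and total inner length $P(\O)$.
\item[-] This bound is asymptotically attained by perforated discs as $k\to\infty$, at times of order $k^{-1}\log k$. For $0<q\le1/2$ the true rate of decay in \eqref{eq.old} is
$$m_{q,k}\sim2\sqrt\pi\Big(\frac{\log k}{4\pi k}\Big)^q.$$
\item[-] The comparison with the strip becomes false, already for convex polygons, if the functions $e^{-t\lambda}$ are replaced by $(1-t\lambda/\gamma)_+^\gamma$, however large $\gamma$ is.
\end{itemize}

\section{Interior parallel sets and finite speed of propagation}\label{swave}

We write $d(x):=\operatorname{dist}(x,\R^n\setminus\O)$ and $\O(r):=\{d>r\}$. The topology of $\O$ enters only through the next result, which comes from \cite{Na}.

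\begin{theo}[Sz.-Nagy]\label{theo.nagy}
Let $k\ge1$ and let $\O\in\A_k$ be Lipschitz. Then
\be\label{eq.nagy}
|\O|-|\O(r)|\le P(\O)r+\pi(k-1)r^2\qquad\text{for all }r\ge0.
\ee
\end{theo}

For $r$ up to the inradius, \eqref{eq.nagy} is the integral of the bound $P(\O)+2\pi(k-1)r$ on the length of $\{d=r\}$, stated for a.e.\ $r$ in \cite[Theorem 3.6]{BBP}. For larger $r$ the left-hand side is constant and the right-hand side increases.

We call \emph{weight} a function $a\in C^\infty([0,w])$, $0<w<\infty$, with $a>0$ and $a'\ge0$. We set
$$\beta:=\frac{a'}{a}\ge0,\qquad A_a(r):=\int_r^wa(\rho)\,d\rho.$$
For $\lambda\ge0$ let $K(\cdot,\lambda)$ be the solution on $[0,w]$ of
\be\label{eq.K}
K''-\beta K'+\lambda K=0,\qquad K(0)=1,\quad K'(0)=0.
\ee
In this section and the next, primes denote derivatives in $r$. We have $K(r,0)=1$, and $K(r,\lambda)=\cos(r\sqrt\lambda)$ if $a$ is constant. For $\lambda>0$,
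$$\big(K^2+\lambda^{-1}K'^2\big)'=2\beta\lambda^{-1}K'^2\le2\beta\big(K^2+\lambda^{-1}K'^2\big),$$
and therefore
\be\label{eq.Kbound}
K^2+\lambda^{-1}K'^2\le a^2(w)/a^2(0).
\ee

\begin{prop}\label{prop.wave}
For every nonempty bounded open set $\O\subset\R^n$, every weight $a$ and every $r\in[0,w]$ we have
$$M(r):=\int K^2(r,\lambda)\,d\sigma_\O(\lambda)\ge|\O(r)|.$$
\end{prop}

\begin{proof}
By \eqref{eq.Kbound} the function $f_r:=\sum_jc_jK(r,\lambda_j)e_j$ belongs to $L^2(\O)$, and $M(r)=\|f_r\|^2_{L^2(\O)}$. It is thus enough to show that $f_r=1$ a.e.\ in $\O(r)$.

Let $\psi\in C_c^\infty(\O(r))$, and define $z$ on $[0,w]\times\R^n$ through its Fourier transform in $x$ by $\widehat z(\rho,\xi)=K(\rho,|\xi|^2)\widehat\psi(\xi)$. By \eqref{eq.K} and \eqref{eq.Kbound}, $z$ is a smooth solution of
$$z_{\rho\rho}-\beta(\rho)z_\rho-\Delta z=0,\qquad z(0,\cdot)=\psi,\quad z_\rho(0,\cdot)=0.$$
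The energy in a shrinking ball,
$$\mathcal E(\rho):=\int_{B_{R-\rho}(x_0)}\big(z_\rho^2+|\nabla z|^2\big)\,dx,$$
satisfies $d\mathcal E/d\rho\le2\beta\mathcal E$. Hence, as for the usual wave equation, $z(\rho,\cdot)$ vanishes at distance larger than $\rho$ from the support of $\psi$. For $\rho\le r$ it is therefore supported in a fixed compact subset of $\O$.

Let $e\in C^\infty(\O)$ satisfy $-\Delta e=\lambda e$ with $\lambda\ge0$. Integrating by parts, with no boundary terms, we see that $\rho\mapsto\int_\O z(\rho,x)e(x)\,dx$ solves the differential equation in \eqref{eq.K} on $[0,r]$. Thus
$$\int_\O z(r,x)e(x)\,dx=K(r,\lambda)\int_\O\psi e\,dx.$$
We apply this with $e=1$ and with $e=e_j$. Parseval's identity gives
$$\int_\O\psi\,dx=\int_\O z(r,x)\,dx=\sum_jc_j\int_\O z(r,x)e_j(x)\,dx=\int_\O\psi f_r\,dx.$$
Since $\psi$ is arbitrary, $f_r=1$ a.e.\ in $\O(r)$.
\end{proof}

Constant weights already give a sharp estimate for small times.

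\begin{coro}\label{coro.three}
Let $k\ge1$ and let $\O\in\A_k$ be Lipschitz. Then
\be\label{eq.three}
Q_\O(t)\ge|\O|-\frac2{\sqrt\pi}P(\O)\sqrt t-\pi(k-1)t\qquad\text{for all }t>0.
\ee
\end{coro}

\begin{proof}
We use Proposition \ref{prop.wave} with $a$ constant and $w$ arbitrary. Together with the identity $\cos2x=2\cos^2x-1$ and \eqref{eq.nagy}, it gives for all $r\ge0$
$$\int\cos(2r\sqrt\lambda)\,d\sigma_\O\ge2|\O(r)|-|\O|\ge|\O|-2P(\O)r-2\pi(k-1)r^2.$$
Now integrate against the probability density $2(\pi t)^{-1/2}e^{-r^2/t}$ on $(0,\infty)$. The means of $\cos(2r\sqrt\lambda)$, $r$ and $r^2$ are $e^{-t\lambda}$, $\sqrt{t/\pi}$ and $t/2$ respectively.
\end{proof}

\begin{rem}
If $\O$ is smooth and connected and has exactly $k$ holes, the expansion of \cite{BL} states that the two sides of \eqref{eq.three} differ by $O(t^{3/2})$ as $t\to0$. So for $k\ge1$ the first three terms of that expansion are a lower bound for all times.
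\end{rem}

\section{Comparison with a weighted interval}\label{scomp}

Given a weight $a$, let $\LL_a$ be the self-adjoint operator in $L^2((0,w),a\,dr)$ defined by
$$\LL_af=-a^{-1}(af')',\qquad f(0)=0,\quad f'(w)=0.$$
We denote by $\mu_a>0$ its first eigenvalue and by $\sigma_a$ the spectral measure of the constant function $1$. The corresponding heat content is $Q_a(t):=\int e^{-t\lambda}d\sigma_a(\lambda)$. We say that $a$ is \emph{admissible} for $\O$ if
\be\label{eq.adm}
|\O|=A_a(0)\qquad\text{and}\qquad|\O(r)|\ge A_a(r)\quad\text{for all }r\in[0,w].
\ee
The first lemma is the classical argument of \cite{Po,PW,He}, with a discussion of equality. We need it only to obtain strict inequalities.

\begin{lemm}\label{lem.eig}
If $n\ge2$ and $a$ is admissible for $\O$, then $\lambda_1(\O)<\mu_a$.
\end{lemm}

\begin{proof}
Let $f$ be a positive first eigenfunction of $\LL_a$, extended by $f(w)$ for $r>w$. Since $af'=\mu_a\int_r^waf$, we have $f'>0$ on $[0,w)$. The function $p:=\mu_af^2-f'^2$ satisfies $p'=4\mu_aff'+2\beta f'^2\ge0$ on $[0,w]$. Hence, for $v:=f(d)\in H^1_0(\O)$,
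\begin{align*}
\int_\O\big(\mu_av^2-|\nabla v|^2\big)dx&=p(0)|\O|+\int_0^wp'(r)|\O(r)|\,dr\\
&\ge p(0)A_a(0)+\int_0^wp'A_a\,dr=\int_0^wpa\,dr=0.
\end{align*}
So $\lambda_1(\O)\le\mu_a$. If equality holds, then $v$ is an eigenfunction. In that case $d=f^{-1}(v)$ is smooth in $\{0<d<w\}$, with $|\nabla d|=1$, and the equation for $v$ gives $\Delta d=\beta(d)\ge0$ there.

Choose $r\in(0,w)$ with $\O(r)\ne\emptyset$, and a point $x_0$ of $\{d\ge r\}$ farthest from the origin. Then $d(x_0)=r$, and the smooth set $\{d\ge r\}$ touches the sphere of radius $|x_0|$ from inside at $x_0$. Since $-\Delta d$ is the sum of the principal curvatures of its boundary, $\Delta d(x_0)\le-(n-1)/|x_0|<0$. This is a contradiction.
\end{proof}

For $s>0$ let $V(s,\cdot)$ be the solution of
$$(aV')'=saV,\qquad V(s,0)=1,\quad V'(s,w)=0,$$
and define
$$Y(s,r):=\frac1{a(r)}\int_r^wa(\rho)V(s,\rho)\,d\rho,\qquad\nu:=4VY+2\beta Y^2.$$
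These functions are smooth on $(0,\infty)\times[0,w]$, and
\be\label{eq.VY}
V'=-sY,\qquad Y'=-V-\beta Y,\qquad Y(s,w)=0.
\ee

\begin{lemm}\label{lem.cm}
For every $r\in[0,w]$ the functions $V(\cdot,r)$ and $\nu(\cdot,r)$ are completely monotone. Moreover, $V^2(\cdot,w)$ is the Laplace transform of a positive measure $\theta$ such that $\theta([0,t])>0$ for all $t>0$.
\end{lemm}

\begin{proof}
Set $V_m:=(-\partial_s)^mV$. The maximum principle gives $V_0\ge0$. For $m\ge1$ the function $V_m$ satisfies the homogeneous boundary conditions and $(s+\LL_a)V_m=mV_{m-1}$. By induction $V_m\ge0$. So $V$ is completely monotone in $s$, hence so is $Y$, and so is $\nu$ because $\beta\ge0$. Bernstein's theorem provides $\theta$.

By \eqref{eq.VY},
$$(V^2+sY^2)'=-4sVY-2s\beta Y^2\ge-2(\sqrt s+\beta)(V^2+sY^2).$$
Therefore $V^2(s,w)\ge a^2(0)a^{-2}(w)e^{-2w\sqrt s}$. If $\theta([0,t])$ vanished for some $t>0$, we would have $V^2(s,w)=O(e^{-ts})$ as $s\to\infty$, against this bound.
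\end{proof}

The next identity links the resolvent to the functions $K^2$ of Proposition \ref{prop.wave}.

\begin{lemm}\label{lem.id}
For all $s>0$ and $\lambda\ge0$ we have
\be\label{eq.id}
\frac1{s+\lambda}=-Y^2(s,0)+\int_0^w\nu(s,r)K^2(r,\lambda)\,dr+\frac{V^2(s,w)K^2(w,\lambda)}{s+\lambda}.
\ee
Furthermore,
\be\label{eq.model}
\int_0^\infty e^{-st}Q_a(t)\,dt=-Y^2(s,0)A_a(0)+\int_0^w\nu(s,r)A_a(r)\,dr.
\ee
\end{lemm}

\begin{proof}
Let $Z:=VK+YK'$. From \eqref{eq.K} and \eqref{eq.VY} we get $Z'=-(s+\lambda)YK$. Hence
\begin{align*}
\Big(\frac{Z^2}{s+\lambda}+Y^2K^2\Big)'&=-2YK(VK+YK')-2Y(V+\beta Y)K^2+2Y^2KK'\\
&=-\nu K^2.
\end{align*}
At $r=0$ we have $Z=K=1$, while at $r=w$ we have $Y=0$ and $Z=VK$. Integration over $(0,w)$ gives \eqref{eq.id}.

The function $U:=(1-V)/s$ equals $(s+\LL_a)^{-1}1$. So the left-hand side of \eqref{eq.model} is $\int_0^wUa\,dr$, which also equals $\int_0^w(U'^2+sU^2)a\,dr$. It can therefore be written as $\int_0^wpa\,dr$, where now
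$$p:=2U-sU^2-U'^2=\frac{1-V^2}s-Y^2.$$
By \eqref{eq.VY} we have $p(0)=-Y^2(s,0)$ and $p'=\nu$. An integration by parts gives \eqref{eq.model}.
\end{proof}

We can now prove the comparison principle. It requires no regularity of $\partial\O$.

\begin{theo}\label{theo.comp}
Let $\O\subset\R^n$, $n\ge2$, be a nonempty bounded open set, and let $a\in C^\infty([0,w])$ be a positive nondecreasing function satisfying \eqref{eq.adm}. Then
$$Q_\O(t)>Q_a(t)\qquad\text{for all }t>0.$$
\end{theo}

\begin{proof}
We integrate \eqref{eq.id} with respect to $\sigma_\O$ and subtract \eqref{eq.model}. The terms containing $Y^2(s,0)$ cancel, because $\sigma_\O$ has mass $A_a(0)$. We obtain
\be\label{eq.diff}
\begin{split}
\int_0^\infty e^{-st}\big(Q_\O(t)-Q_a(t)\big)\,dt&=\int_0^w\nu(s,r)\big(M(r)-A_a(r)\big)\,dr\\
&\quad+V^2(s,w)\int_0^\infty e^{-st}g(t)\,dt,
\end{split}
\ee
where
$$g(t):=\int e^{-t\lambda}K^2(w,\lambda)\,d\sigma_\O(\lambda).$$

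The function $M-A_a$ is bounded by \eqref{eq.Kbound}, and it is nonnegative by Proposition \ref{prop.wave} and \eqref{eq.adm}. By Lemma \ref{lem.cm}, the first term on the right of \eqref{eq.diff} is completely monotone in $s$. It is thus the Laplace transform of a positive measure. The second term is the Laplace transform of the convolution $\theta*g$. Since the transform is injective and $g$ is nonincreasing,
\be\label{eq.gap}
Q_\O(t)-Q_a(t)\ge g(t)\,\theta([0,t])
\ee
for a.e.\ $t>0$. Both sides are right continuous, so \eqref{eq.gap} holds for every $t>0$.

In view of Lemma \ref{lem.cm} it remains to check that $g>0$. Suppose that $K(w,\lambda)=0$ for some $\lambda>0$. The function $f:=K'/a$ satisfies $af'=-\lambda K$. Hence it is nontrivial and solves $(af')'=-\lambda af$ with $f(0)=f'(w)=0$, which forces $\lambda\ge\mu_a$. By Lemma \ref{lem.eig} we conclude that $K(w,\lambda_1(\O))\ne0$. As $\sigma_\O$ has an atom at $\lambda_1(\O)$, the function $g$ is positive.
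\end{proof}

\section{Lower bounds in the classes $\A_k$ and their optimality}\label{sopt}

Given $k\ge1$ and a Lipschitz set $\O\in\A_k$, we choose the weight
\be\label{eq.weight}
a(r):=P(\O)+2\pi(k-1)r,\qquad\text{with }w>0\text{ such that }\int_0^wa\,dr=|\O|.
\ee
For $k=1$ it is constant, and separation of variables gives
\be\label{eq.strip}
\sigma_a=\frac{P(\O)}2\,\sigma^{(2w)},\qquad\text{where}\quad\sigma^{(\ell)}:=\sum_{j=1,3,5,\dots}\frac{8\ell}{\pi^2j^2}\,\delta_{\pi^2j^2/\ell^2}.
\ee
In this case $w=|\O|/P(\O)$ and $Q_a(t)=|\O|\Theta(t/w^2)$. For $k\ge2$, $Q_a$ is $k-1$ times the heat content of the annulus with inner radius $P(\O)/(2\pi(k-1))$ and area $|\O|/(k-1)$, with the Dirichlet condition on the inner circle and the Neumann condition on the outer one.

\begin{theo}\label{theo.main}
Let $k\ge1$, let $\O\in\A_k$ be Lipschitz and let $a$ be given by \eqref{eq.weight}. Then $Q_\O(t)>Q_a(t)$ for all $t>0$. In particular \eqref{eq.main} holds for every Lipschitz set in $\A_1$, and so for every Lipschitz set in $\A_0$. It also holds for every nonempty bounded convex open set of $\R^n$, $n\ge2$.
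\end{theo}

\begin{proof}
By Theorem \ref{theo.nagy} the weight \eqref{eq.weight} is admissible, and Theorem \ref{theo.comp} applies. If $\O$ is convex, the sets $\O(r)$ are convex subsets of $\O$, so $P(\O(r))\le P(\O)$. By the coarea formula $|\O|-|\O(r)|\le P(\O)r$, and the constant weight $P(\O)$ on $[0,|\O|/P(\O)]$ is admissible.
\end{proof}

\begin{rem}
The planar statement extends to every $\O\in\A_k$ whose relaxed perimeter $\mathcal P_k(\O)$, in the sense of \cite[Section 5]{BBP}, is finite, with $\mathcal P_k(\O)$ in place of $P(\O)$. Indeed, let Lipschitz sets $\O_i\in\A_k$ converge to $\O$ in the co-Hausdorff sense. Their distance functions $d_i$ converge uniformly to $d$, so Fatou's lemma gives $|\{0<d<r\}|\le\liminf_i|\{0<d_i<r\}|$. Thus \eqref{eq.nagy} holds with $\mathcal P_k(\O)$.
\end{rem}

\begin{coro}\label{coro.cm}
Under the assumptions of Theorem \ref{theo.main},
$$\int\Phi\,d\sigma_\O>\int\Phi\,d\sigma_a$$
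for every nonconstant completely monotone function $\Phi$. In particular, if $\O$ is a Lipschitz set in $\A_1$ or a bounded convex open set of $\R^n$, $n\ge2$, then for every $\alpha>0$
\be\label{eq.mom}
\int\lambda^{-\alpha}d\sigma_\O>C_\alpha\frac{|\O|^{1+2\alpha}}{P^{2\alpha}(\O)},\qquad C_\alpha:=2\sum_{j=1,3,5,\dots}\Big(\frac2{\pi j}\Big)^{2+2\alpha}.
\ee
\end{coro}

\begin{proof}
By Bernstein's theorem $\Phi$ is the Laplace transform of a positive measure, which charges $(0,\infty)$ because $\Phi$ is not constant. We integrate $Q_\O-Q_a$ against this measure. For \eqref{eq.mom} we take $\Phi(\lambda)=\lambda^{-\alpha}$ and use \eqref{eq.strip}.
\end{proof}

We have $C_1=1/3$, which is P\'olya's constant, and $C_2=2/15$, which gives
$$\int_\O v_\O^2\,dx>\frac{2|\O|^5}{15P^4(\O)}.$$
For integer $\alpha$, the left-hand side of \eqref{eq.mom} multiplied by $\alpha!$ is the integral over $\O$ of the $\alpha$-th moment of the Brownian exit time.

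We turn to optimality, beginning with the number of holes for which the strip is extremal.

\begin{theo}\label{theo.two}
For every $\tau>0$ we have $h_{\tau,0}=h_{\tau,1}=\Theta(\tau)>h_{\tau,2}$, and the first two infima are not attained. Moreover $m_{1/2,2}<3^{-1/2}$.
\end{theo}

\begin{proof}
The rectangle $(0,2)\times(0,2N)$ has heat content $4N\Theta(t)\Theta(t/N^2)$, and the ratio of its area to its perimeter is $N/(N+1)$. So $H_\tau\to\Theta(\tau)$ along these rectangles as $N\to\infty$. With Theorem \ref{theo.main} this settles the cases $k=0,1$.

For $k=2$, let $\delta>0$ be small and $R:=1/\delta$. We fix $x_0$ with $|x_0|=R$ and set
$$E:=\{R-1<|x|<R+1\},\qquad\O:=E\setminus\overline{B_\delta(x_0)}.$$
Then $|\O|=4\pi R-\pi\delta^2$ and $P(\O)=4\pi R+2\pi\delta$. In what follows $t\in[\tau/2,\tau]$, and all constants depend only on $\tau$.

Write $|x|=R+y$ and $b(y):=\sqrt{1+\delta y}$. Multiplication by $b$ transforms the radial part of $-\Delta$ in $E$ into the Dirichlet operator
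$$S:=-\partial_y^2-\frac{\delta^2}{4(1+\delta y)^2}\qquad\text{in }L^2(-1,1),$$
and $Q_E(t)=2\pi R\langle b,e^{-tS}b\rangle$. The potential is $O(\delta^2)$ and $b=1+\delta y/2+O(\delta^2)$. The term of first order in $\delta$ vanishes by parity, so
\be\label{eq.ann}
Q_E(t)=4\pi R\,\Theta(t)+O(\delta).
\ee

We now estimate the effect of the small hole. Let $\mathbb W$ be the law of Brownian motion $X$, with starting point distributed according to Lebesgue measure on $\R^2$. Let $B:=B_1(x_0)\subset E$. Define $J$ as the time spent by $X$ in $B_\delta(x_0)$ during $[0,t]$ if $X([0,t])\subset B$, and as $0$ otherwise. The Markov property and the symmetry of the heat kernel give
$$\int J\,d\mathbb W=\int_0^t\int_{B_\delta(x_0)}u_B(s,x)u_B(t-s,x)\,dx\,ds\ge c\delta^2.$$
Since the heat kernel of $\R^2$ at time $s$ has mass $1$ and is bounded by $(4\pi s)^{-1}$,
$$\int J^2\,d\mathbb W\le2t\int_0^t\min\Big\{\pi\delta^2,\frac{\pi\delta^4}{4s}\Big\}ds\le C\delta^4|\log\delta|.$$
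A path with $J>0$ stays in $E$ but not in $\O$ up to time $t$. By the Cauchy--Schwarz inequality,
\be\label{eq.loss}
Q_E(t)-Q_\O(t)\ge\mathbb W(J>0)\ge\frac{c'}{|\log\delta|}.
\ee

Take $t=\tau|\O|^2/P^2(\O)$, which is smaller than $\tau$ and equals $\tau+O(\delta^2)$. By \eqref{eq.ann} and \eqref{eq.loss},
$$Q_\O(t)\le|\O|\Theta(\tau)+O(\delta)-\frac{c'}{|\log\delta|}.$$
Hence $H_\tau(\O)<\Theta(\tau)$ when $\delta$ is small.

Finally, the explicit torsion function of the annulus gives
$$T(E)=\frac\pi8\Big((R+1)^4-(R-1)^4-\frac{16R^2}{\log\frac{R+1}{R-1}}\Big)=\frac{4\pi R}3+O(\delta).$$
Also $|\O|^3/(3P^2(\O))=4\pi R/3+O(\delta)$. Since $Q_E\ge Q_\O$ at all times, integrating \eqref{eq.loss} over $[\tau/2,\tau]$ yields $T(\O)\le T(E)-c''/|\log\delta|$. So $F_{1/2}(\O)<3^{-1/2}$ when $\delta$ is small.
\end{proof}

Next we show that the dependence on $k$ in Theorem \ref{theo.main} is asymptotically exact.

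\begin{theo}\label{theo.large}
Let $t_k:=\log k/(4\pi k)$. For large $k$ there are Lipschitz sets $\O_k\in\A_k$, with $|\O_k|\to1$ and $P(\O_k)\to2\sqrt\pi$, whose weights $a_k$ given by \eqref{eq.weight} satisfy
\be\label{eq.exp}
\lim_{k\to\infty}Q_{\O_k}(\tau t_k)=\lim_{k\to\infty}Q_{a_k}(\tau t_k)=e^{-\tau}\qquad\text{for all }\tau>0.
\ee
Moreover, for $0<q\le1/2$ we have $m_{q,k}\sim2\sqrt\pi\,t_k^q$ as $k\to\infty$.
\end{theo}

\begin{proof}
We use a periodic perforation of the kind studied in \cite{CM}. Let $D$ be a disc of unit area, let $\eps:=(\sqrt k-2\sqrt\pi)^{-1}$, and set
$$\O_k:=D\setminus\bigcup_{z\in\eps\Z^2}\overline{B_\delta(z)}.$$
Here $\delta$ is chosen with $1/2\le\delta k\log k\le1$ and so that no circle $\partial B_\delta(z)$ is tangent to $\partial D$. For large $k$ the small discs are disjoint and $\O_k$ is Lipschitz. If a small disc meets $\overline D$, the square of side $\eps$ with the same centre lies within distance $2\eps$ of $D$. There are thus at most $\eps^{-2}(1+2\sqrt\pi\eps)^2=k$ such discs. It follows that $\O_k\in\A_k$, $|\O_k|\to1$ and $P(\O_k)\to2\sqrt\pi$.

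Let $\Gamma$ be a $\Z^2$-periodic solution of $-\Delta\Gamma=1-\sum_{z\in\Z^2}\delta_z$. There is a constant $C$ with $|\Gamma(x)-\frac1{2\pi}\log\operatorname{dist}(x,\Z^2)|\le C$. The function
$$\eps^2\Big(\Gamma(x/\eps)+\frac1{2\pi}\log\frac\eps\delta+C\Big)$$
solves the torsion equation in $\O_k$ and is nonnegative on $\overline{\O_k}$, so it bounds $v_{\O_k}$ from above. Therefore
\be\label{eq.Tup}
T(\O_k)\le\eps^2\Big(\frac1{2\pi}\log\frac\eps\delta+2C\Big)=(1+o(1))\,t_k.
\ee

For any weight of the form \eqref{eq.weight}, the change of variable $y=\int_0^ra$ gives
\be\label{eq.y}
dy=a\,dr,\qquad a^2=P^2(\O)+4\pi(k-1)y,\qquad0\le y\le|\O|.
\ee
Take $a=a_k$ and
$$f(r):=\frac{\log(a(r)/a(0))}{\log(a(w)/a(0))}.$$
Then $0\le f\le1$ and, by \eqref{eq.y}, $f\to1$ as $k\to\infty$ for each fixed $y\in(0,1)$. So, in the norm of $L^2(a\,dr)$,
$$\|f\|^2\to1,\qquad\|f'\|^2=\frac{2\pi(k-1)}{\log(a(w)/a(0))}=\frac{1+o(1)}{t_k}.$$
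The semigroup $e^{-t\LL_a}$ preserves positivity. Together with Jensen's inequality for the spectral measure of $f$, this gives
$$Q_{a_k}(t)\ge\langle f,e^{-t\LL_a}f\rangle\ge\|f\|^2\exp\big(-t\|f'\|^2/\|f\|^2\big).$$
Let $g_k(\tau)$ denote either $Q_{\O_k}(\tau t_k)$ or $Q_{a_k}(\tau t_k)$. By the last estimate, Theorem \ref{theo.main} and \eqref{eq.Tup},
$$\liminf_kg_k(\tau)\ge e^{-\tau},\qquad\limsup_k\int_0^\infty g_k\,d\tau\le1.$$
By dominated convergence $\int_0^\infty(e^{-\tau}-g_k)_+\,d\tau\to0$, and hence $g_k\to e^{-\tau}$ in $L^1(0,\infty)$. Since each $g_k$ is monotone, \eqref{eq.exp} follows.

The upper bound for $m_{q,k}$ is a consequence of \eqref{eq.Tup}. For the lower bound, let $\O\in\A_k$ be Lipschitz with $|\O|=1$. By Corollary \ref{coro.cm} (the classical test functions would also suffice here) and \eqref{eq.y},
$$P^2(\O)T(\O)\ge P^2(\O)\int_0^w\frac{A_a^2}a\,dr=\int_0^1\frac{P^2(\O)(1-y)^2}{P^2(\O)+4\pi(k-1)y}\,dy.$$
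The isoperimetric inequality $P^2(\O)\ge4\pi$ shows that the last integral is at least
$$\int_0^1\frac{(1-y)^2}{1+(k-1)y}\,dy\ge\int_0^1\frac{1-2y}{1+(k-1)y}\,dy\ge\frac{\log k-2}{k-1}.$$
As $F_q=P^{1-2q}(P^2T)^q$ and $q\le1/2$, for $k\ge8$ we get
$$m_{q,k}\ge2\sqrt\pi\Big(\frac{\log k-2}{4\pi(k-1)}\Big)^q,$$
which completes the proof.
\end{proof}

The natural strengthening of an inequality for $e^{-t\lambda}$ is one for the Riesz means $(\Lambda-\lambda)_+^\gamma$, $\Lambda>0$. For each $\gamma>0$ the exponentials are positive superpositions of these functions. Our last result excludes every such strengthening of \eqref{eq.main}.

\begin{theo}\label{theo.riesz}
For every $\gamma>0$ there exist a convex polygon $\O\subset\R^2$ and $\Lambda>0$ such that, with $\sigma_a$ given by \eqref{eq.strip},
$$\int(\Lambda-\lambda)_+^\gamma\,d\sigma_\O<\int(\Lambda-\lambda)_+^\gamma\,d\sigma_a.$$
\end{theo}

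\begin{proof}
If $\gamma_1>\gamma$, then $(1-\lambda)_+^{\gamma_1}$ is a positive multiple of
$$\int_0^1(\Lambda-\lambda)_+^\gamma(1-\Lambda)^{\gamma_1-\gamma-1}\,d\Lambda.$$
So it suffices to prove the statement with $\Lambda=1$ when $\gamma$ is a positive integer multiple of $4$. Put $\varphi(\omega):=(1-\omega^2)_+^\gamma$ and
$$G(\ell):=\int(1-\lambda)_+^\gamma\,d\sigma^{(\ell)}=\sum_{j=1,3,5,\dots}\frac{8\ell}{\pi^2j^2}\,\varphi\Big(\frac{\pi j}\ell\Big).$$

We first show that $G$ is not convex. Repeated integration by parts gives, as $\xi\to+\infty$,
$$\widehat\varphi(\xi):=\int_{-1}^1\varphi(\omega)\cos(\xi\omega)\,d\omega=2^{\gamma+1}\gamma!\,\frac{\sin\xi}{\xi^{\gamma+1}}+O(\xi^{-\gamma-2}).$$
We differentiate $G$ twice and apply the Poisson summation formula to $\varphi''$:
\begin{align*}
G''(\ell)&=\frac4{\ell^3}\sum_{j\in2\Z+1}\varphi''\Big(\frac{\pi j}\ell\Big)=\frac4\pi\sum_{m\ge1}(-1)^{m-1}m^2\,\widehat\varphi(m\ell)\\
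&=\frac{2^{\gamma+3}\gamma!}{\pi\ell^{\gamma+1}}\Big(\sum_{m\ge1}(-1)^{m-1}\frac{\sin(m\ell)}{m^{\gamma-1}}+O(1/\ell)\Big).
\end{align*}
Since $\sum_{m\ge2}m^{1-\gamma}\le\sum_{m\ge2}m^{-3}<1$, we have $G''(\ell_0)<0$ for some large $\ell_0$ with $\sin\ell_0=-1$. Thus $G$ is strictly concave on an interval $[\ell_0-\eta,\ell_0+\eta]\subset(0,\infty)$.

Let $\ell(\xi):=\ell_0+\eta(2\xi-1)$ and consider the trapezoids
$$\O_N:=\big\{(x,y)\ :\ 0<x<N,\ 0<y<\ell(x/N)\big\}.$$
For fixed $\xi\in(0,1)$, the translates $\O_N-(N\xi,0)$ converge on bounded sets to the strip $\R\times(0,\ell(\xi))$. Hence the survival probability $u_{\O_N}(t,(N\xi,y))$ tends to the one in that strip, and by dominated convergence
$$\lim_{N\to\infty}\frac{Q_{\O_N}(t)}N=\int_0^1\!\int e^{-t\lambda}\,d\sigma^{(\ell(\xi))}(\lambda)\,d\xi\qquad\text{for all }t\ge0.$$
By the continuity theorem for Laplace transforms \cite[XIII.1]{Fe}, the measures $\sigma_{\O_N}/N$ converge weakly to $\int_0^1\sigma^{(\ell(\xi))}d\xi$. Consequently
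$$\lim_{N\to\infty}\frac1N\int(1-\lambda)_+^\gamma\,d\sigma_{\O_N}=\int_0^1G(\ell(\xi))\,d\xi<G(\ell_0).$$
On the other hand $|\O_N|=N\ell_0$ and $P(\O_N)=2N+O(1)$. For the measures \eqref{eq.strip} associated with $\O_N$ we thus have $N^{-1}\int(1-\lambda)_+^\gamma\,d\sigma_a\to G(\ell_0)$. Any $\O_N$ with $N$ large has the required property.
\end{proof}

\section{Conclusions}\label{sconc}

Among Lipschitz planar sets with at most one hole, the strip is extremal for every completely monotone function of the Dirichlet Laplacian, tested on the constant function. It ceases to be so if one allows a second hole, or if one passes to Riesz means.

For sets without holes, Payne and Weinberger \cite{PW} improved \eqref{eq.polya} by means of the decreasing function $a(r)=P(\O)-2\pi r$, which gives equality for the disc. Lemma \ref{lem.cm} uses $a'\ge0$, and we do not know whether their comparison also holds at every time.

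For fixed $k\ge2$ we have not determined $h_{\tau,k}$, nor whether it is attained after a relaxation like the one in \cite{BBP}. Finally, our argument is linear, and an analogue of \eqref{eq.main} for the $p$-Laplacian flow would need a different method.

\end{document}
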